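# Registration to k+2 Basis Functions: A Short Proof for $\mathcal W^1$ Warping and a Correction for Smoother Warping

Claude

*Autonomous unpublished manuscript*

## Abstract

Kneip and Ramsay (2008) state that random curves in the Sobolev space $\mathcal W^m$ whose derivatives have at most $k$ zeros can be written as $y\circ g$. Here $y$ lies in a fixed subspace of $\mathcal W^m$ of dimension at most $k+2$, and $g$ is a warping function in $\mathcal W^m$. They also state that registration to this subspace is consistent.

For $m=1$ we prove the representation by one explicit formula, using a piecewise linear basis. For every $m\ge2$ we show that it is false as stated. We then prove it for curves in $\mathcal W^{m+1}$ with nonzero second derivative at each interior extremum, and show that neither condition can be omitted. The polynomials needed for this come from a single minimization. Consistency holds wherever the registration rule is defined. For a polynomial basis and continuous warping functions, we show that the rule is defined for all the curves considered and can be made measurable.

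## 1 Introduction to the representation problem

Consider a sample of curves on $[0,1]$, each of which rises to one peak and then falls. Reset the clock of each curve so that it rises at constant speed on $[0,\frac12]$ and falls at constant speed on $[\frac12,1]$. What remains is a polygon determined by three heights. The changes of clock, or *warping functions*, carry the *phase variation* of the sample, and its *amplitude variation* is confined to a linear space of dimension three.

Proposition 1 of Kneip and Ramsay (2008) asserts that dimension $k+2$ suffices for curves with at most $k$ critical points. Their argument has three steps. They take a polynomial with the same sequence of extreme values as the curve, invert it between consecutive extrema, and examine the derivatives of the resulting warping function where the inversion is singular. Registration to low-dimensional spaces was pursued by Wagner and Kneip (2019), whose text we have not been able to consult, and its identifiability was studied by Chakraborty and Panaretos (2021).

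The first of the three steps is asserted without proof. It is a nonlinear interpolation theorem going back to Davis (1957); see also Kammerer (1961). The proof of Douady and Sentenac, presented by Milnor and Tresser (2000) and by Bonifant, Milnor and Sutherland (2021), shows that a Jacobian is nonsingular and then inverts a proper map globally. The third step fails under the stated assumptions.

We remove both steps by using polygons as in the example above. Section 2 fixes the definitions, and Section 3 gives the representation as originally stated for $m=1$, the only order for which it is true. Section 4 gives a version for $m\ge2$ under additional assumptions, and Section 5 shows why restrictions are needed. The proofs are in Appendix A.

Several ideas are borrowed. Matching monotone pieces and the short consistency argument are due to Kneip and Ramsay. Polygonal models with equally spaced knots are standard in interval dynamics (Bonifant et al., 2021). Our explicit warping function is a piecewise rescaling of the local variation distribution of Chakraborty and Panaretos (2021). The minimization by which we prove Davis's theorem is the smallest nontrivial case of smoothest interpolation with free nodes, studied by Pinkus (1988). The smoothness estimates are versions of the Morse lemma and of the inequality of Glaeser (1963).

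## 2 Warping and consistency

### 2.1 Sample curves

For $m\ge1$, let $\mathcal W^m$ be the Sobolev space of functions on $[0,1]$ with $m$ derivatives in $\mathcal L^2$. Let $\mathcal M_k$ be the set of continuous functions that are strictly monotone on each interval of some partition of $[0,1]$ into at most $k+1$ intervals. Their interior local extrema will be called *turning points*.

Kneip and Ramsay assume that, with probability 1, the random function $x_i$ lies in $\mathcal W^m$, has at most $k$ turning points, and has a derivative $Dx_i$ with at most $k$ zeros. By Rolle's theorem such a curve is injective between consecutive zeros of $Dx_i$, and between these zeros and the endpoints. Their assumptions therefore imply $x_i\in\mathcal M_k\cap\mathcal W^m$.

### 2.2 Warping functions

Let $\mathcal H^0$ be the group of continuous, strictly increasing maps of $[0,1]$ onto itself, with identity $\mathcal I$. For $m\ge1$ put $\mathcal H^m=\mathcal H^0\cap\mathcal W^m$, which is the class used by Kneip and Ramsay. For a linear space $\mathcal S$ of continuous functions and $m\ge0$, define

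$$\mathcal X^m(\mathcal S)=\{y\circ g\mid y\in\mathcal S,\ g\in\mathcal H^m\},\qquad H^m_x=\{h\in\mathcal H^m\mid x\circ h\in\mathcal S\}.$$

The set $\mathcal X^m(\mathcal S)$ is the one in their equation (9). Their equation (2) uses the same symbol for $\{x\mid H_x^m\neq\emptyset\}$. The two sets agree for $m=0$. For $m\ge1$ they must be distinguished, because $\mathcal H^m$ is not closed under inversion.

### 2.3 Consistency

A map $\mathcal R$ from a set $\mathcal X$ of curves into $\mathcal H^m$ is *consistent* if

i) the *synchronized space* $\{x\circ\mathcal R(x)\mid x\in\mathcal X\}$ is a convex subset of $\mathcal X$, and

ii) $\mathcal R[x\circ\mathcal R(x)]=\mathcal I$ for all $x\in\mathcal X$.

A measurable map of this kind is a consistent *registration procedure*. The rule of Kneip and Ramsay takes for $\mathcal R(x)$ a solution of

$$\min_{h\in H^m_x}\int_0^1[h(t)-t]^2\,dt. \tag{1}$$

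They take the existence and measurability of this solution for granted.

## 3 Registration to piecewise linear functions

Define $k+2$ functions in $\mathcal W^1$ by

$$\xi_j(s)=\max\{0,\,1-|(k+1)s-j|\},\qquad j=0,\dots,k+1. \tag{2}$$

**Proposition 1:**

a) Let $\mathcal S$ be the span of the functions (2). If $x_i\in\mathcal M_k\cap\mathcal W^1$ with probability 1, then $x_i\in\mathcal X^1(\mathcal S)$ with probability 1.

b) Let $\mathcal S$ be any linear space of continuous functions, let $m\ge0$, and let $\mathcal X\supset\mathcal S$. Suppose that $\mathcal R(x)\in H_x^m$ for every $x\in\mathcal X$, and that $\mathcal R(x)$ solves (1) whenever (1) has a solution. Then $\mathcal R$ is consistent, and its synchronized space is $\mathcal S$.

Assertion a) is the original assertion a) for $m=1$, with no added assumption. Assertion b) contains the original assertion b), for every $m$ and every basis, wherever the rule (1) defines a map.

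The warping function $g$ constructed for a) is given by formula (3) below. Its inverse $h$ always lies in $\mathcal H^0$ and satisfies $x\circ h\in\mathcal S$, but $h$ need not lie in $\mathcal H^1$.

## 4 Registration to polynomials

When a smoother basis or smoother warping functions are wanted, we return to the basis proposed by Kneip and Ramsay.

**Proposition 2:** Let $\mathcal S$ be the $(k+2)$-dimensional space of polynomials of degree at most $k+1$.

a) Every $x\in\mathcal M_k$ can be written as $y\circ g$ with $y\in\mathcal S$ and $g\in\mathcal H^0$.

b) This representation can be chosen so that the following hold.

- If $x\in C^2[0,1]$, then $g\in\mathcal H^1$.
- If $m\ge2$, $x\in\mathcal W^{m+1}$, and $D^2x\ne0$ at every turning point, then $g\in\mathcal H^m$. If in addition $Dx$ has no other zeros in $[0,1]$, then $g^{-1}\in\mathcal H^m$.

c) For $m=0$, problem (1) has a solution for every $x\in\mathcal X^0(\mathcal S)$. The solution can be chosen Borel measurable in $x$ for the supremum norm, and it then defines a consistent registration procedure with synchronized space $\mathcal S$.

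Since $\mathcal S$ depends only on $k$, these statements hold with probability 1 for any random functions that satisfy their assumptions with probability 1.

## 5 Limits on smoothness

The next proposition accounts for the differences between our statements and the original one. It is not used in proving Propositions 1 and 2.

**Proposition 3:**

a) Let $m\ge2$. There is a random function with four possible values, satisfying the assumptions of Kneip and Ramsay with $k=1$, such that $P[x_i\in\mathcal X^m(\mathcal S)]<1$ for every linear space $\mathcal S\subset\mathcal W^m$ of dimension at most 3. The four curves can be chosen in $C^m[0,1]$ with $D^2x\ne0$ at the turning points. Alternatively, they can be chosen in $\mathcal W^{m+1}$, and even as polynomials if $m\ge3$.

b) There is a curve $x\in C^1[0,1]$, whose derivative has one zero, that is not of the form $y\circ g$ with $y\in C^2[0,1]$ and $g\in\mathcal H^1$.

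c) Let $m\ge1$, and let $\mathcal S$ be a finite-dimensional space of continuous functions, one of which is strictly monotone near 0. Then $H_x^m=\emptyset$ for some $x\in\mathcal X^m(\mathcal S)$.

By a), the original representation fails for every $m\ge2$, and neither of the two extra conditions for $g\in\mathcal H^m$ in Proposition 2 can be omitted. For $m\ge3$ the counterexample consists of

$$t,\qquad 1-t,\qquad (2t-1)^2-1,\qquad (2t-1)^4-1 .$$

By b), no twice continuously differentiable basis can replace (2) in Proposition 1. In particular, polynomials cannot give the case $m=1$ in full.

By c), no basis that represents the sample curves makes the rule (1) meaningful on all of $\mathcal X^m(\mathcal S)$ when $m\ge1$. One must restrict its domain, as Proposition 1 b) allows, or enlarge the class of warping functions, as in Proposition 2 c).

## 6 Discussion and Conclusions

The number $k+2$ counts the heights of a curve at its endpoints and at $k$ interior points. In the basis (2) these heights are themselves the coefficients. There is thus no interpolation problem to solve, and since the polygon has nonzero slopes, there is no singular inverse to examine. This is why the proof for $m=1$ takes only a few lines.

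For $m\ge2$ we prove less than the original statement, because that statement is false. The corrected version keeps the original basis and dimension, and its proof includes the interpolation theorem that the original argument assumed. We do not claim that its conditions are the weakest possible.

## 7 Appendix A

**Proof of Proposition 1:** a) Let $x\in\mathcal M_k\cap\mathcal W^1$ and $n=k+1$. Adding division points if necessary, choose $0=t_0<\dots<t_n=1$ so that $x$ is strictly monotone on each $[t_j,t_{j+1}]$. Put

$$y=\sum_{j=0}^n x(t_j)\,\xi_j,\qquad g(t)=\frac1n\left[j+\frac{x(t)-x(t_j)}{x(t_{j+1})-x(t_j)}\right]\quad\text{for }t\in[t_j,t_{j+1}]. \tag{3}$$

The quotient increases strictly from 0 to 1, so the pieces join to give $g\in\mathcal H^0$. On each piece $g$ is an affine function of $x$, so $g\in\mathcal W^1$. Finally, $y$ runs linearly from $x(t_j)$ to $x(t_{j+1})$ on $[j/n,(j+1)/n]$, so $y\circ g=x$.

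b) If $y\in\mathcal S$, then $\mathcal I\in H_y^m$, and it is the only warping function for which the integral in (1) vanishes. Hence $\mathcal R(y)=\mathcal I$. The synchronized space therefore contains $\mathcal S$, and it is contained in $\mathcal S$ by the definition of $H_x^m$. Since $\mathcal S$ is convex, i) and ii) follow. ∎

**Proof of Proposition 2:** a) Let $0=t_0<\dots<t_n=1$ be the endpoints and turning points of $x$, so that $n\le k+1$. Put $a_j=x(t_j)$. The differences $a_{j+1}-a_j$ are nonzero and alternate in sign.

For nodes $0=s_0<\dots<s_n=1$, let $y$ be the polynomial of degree at most $n$ with $y(s_j)=a_j$, and let $L$ be its coefficient of $s^n$. *We choose the nodes to minimize $|L|$.*

To see that this is possible, recall that $L$ is the divided difference $\Delta_{0,n}$, where

$$\Delta_{j,j}=a_j,\qquad \Delta_{i,j}=\frac{\Delta_{i+1,j}-\Delta_{i,j-1}}{s_j-s_i}.$$

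The differences of order one alternate in sign, and by induction so do those of each higher order. From order two on, each numerator thus subtracts numbers of opposite sign, while each denominator is at most 1. Consequently

$$|L|\ \ge\ \max_j\frac{|a_{j+1}-a_j|}{s_{j+1}-s_j}\ >0 .$$

The continuous function $|L|$ therefore tends to infinity as any two nodes approach each other, and it attains its minimum.

Fix minimizing nodes and an index $0<j<n$, and put $w(s)=\prod_{i\ne j}(s-s_i)$. If $s_j$ is moved to a nearby point $\sigma$, the interpolant and its leading coefficient become

$$y+\frac{a_j-y(\sigma)}{w(\sigma)}\,w\qquad\text{and}\qquad L+\frac{a_j-y(\sigma)}{w(\sigma)} .$$

The derivative of the last expression at $\sigma=s_j$ is $-Dy(s_j)/w(s_j)$. It must vanish, since $|L|$ is minimal and nonzero. As $Dy$ has degree $n-1$, we conclude that

$$Dy(s)=nL\prod_{j=1}^{n-1}(s-s_j). \tag{4}$$

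Thus the restriction $y_j$ of $y$ to $[s_j,s_{j+1}]$ runs strictly monotonically from $a_j$ to $a_{j+1}$. Setting $g=y_j^{-1}\circ x$ on $[t_j,t_{j+1}]$ gives $g\in\mathcal H^0$ and $x=y\circ g$.

b) Near a point of $[0,1]$ that is not a turning point, (4) shows that $g$ is obtained by applying to $x$ an analytic function with nonzero derivative. There $g$ is as smooth as $x$, and $Dg$ vanishes only where $Dx$ does.

At a turning point, translate and change sign so that $t_j=s_j=a_j=0$ and the extremum is a minimum. On a small interval about 0 put

$$\tilde x(t)=\operatorname{sign}(t)\sqrt{x(t)},\qquad \tilde y(s)=\operatorname{sign}(s)\sqrt{y(s)} .$$

By (4), $y(s)/s^2$ is a polynomial that is positive at 0. Hence $\tilde y$ is analytic with $D\tilde y(0)>0$. Since $g=\tilde y^{-1}\circ\tilde x$, it suffices to examine $\tilde x$.

Let $x\in C^2$. As $Dx$ does not change sign between 0 and $t$,

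$$[Dx(t)]^2=2\int_0^t Dx\,D^2x\ \le\ 2\|D^2x\|_\infty\,x(t).$$

So $D\tilde x=Dx/(2\tilde x)$ is bounded for $t\ne0$. Therefore $\tilde x$ is Lipschitz, and $g\in\mathcal H^1$.

Now let $m\ge2$, $x\in\mathcal W^{m+1}$ and $D^2x(0)>0$. Taylor's formula gives $Dx(t)=t\,r(t)$ and $x(t)=t^2q(t)$, where

$$r(t)=\int_0^1D^2x(\lambda t)\,d\lambda,\qquad q(t)=\int_0^1(1-\lambda)\,D^2x(\lambda t)\,d\lambda .$$

Both functions are positive at 0. Both are of class $\mathcal W^{m-1}$ on our interval, because the dilation $f\mapsto f(\lambda\,\cdot)$ has norm at most $\lambda^{-1/2}$ on that space, and $\lambda^{-1/2}$ is integrable. Since $m-1\ge1$, the space is closed under products and under application of smooth functions. Hence, near 0,

$$D\tilde x=\frac{r}{2\sqrt q}$$

is positive and of class $\mathcal W^{m-1}$. This gives $g\in\mathcal H^m$, with $Dg>0$ at the turning points. If $Dx$ has no other zeros, then $Dg>0$ on $[0,1]$, and repeated differentiation of $D(g^{-1})=1/(Dg\circ g^{-1})$ gives $g^{-1}\in\mathcal H^m$.

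c) By a), $\mathcal X^0(\mathcal S)$ consists of $\mathcal M_k$ and the constants. For constants, which form a closed subset, take $\mathcal R(x)=\mathcal I$.

Suppose that $x_\nu\to x$ uniformly within $\mathcal M_k$, and let $h_\nu\in H^0_{x_\nu}$. The polynomials $x_\nu\circ h_\nu$ are uniformly bounded, so along a subsequence they converge uniformly to some $y\in\mathcal S$. The functions $x\circ h_\nu$ have the same uniform limit and are therefore equicontinuous. For each $\varepsilon>0$, the oscillation of $x$ over intervals of length $\varepsilon$ is bounded away from zero, so the $h_\nu$ are equicontinuous too. A further subsequence converges uniformly to a nondecreasing map $h$ of $[0,1]$ onto itself, with $x\circ h=y$. The polynomial $y$ is nonconstant, so $h$ is constant on no interval. Thus $h\in H_x^0$.

It follows that each nonempty set $H_x^0$, $x\in\mathcal M_k$, is compact, so that (1) has a solution. It also follows that $\{x\mid H_x^0\cap F\ne\emptyset\}$ is closed in $\mathcal M_k$ for every closed $F\subset C[0,1]$.

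For measurability we use the measurable maximum theorem (Aliprantis and Border, 2006, Lemma 18.2 and Theorem 18.19). It states that if $K_x$ are nonempty compact subsets of a separable metric space, and $\{x\mid K_x\cap F\ne\emptyset\}$ is measurable for every closed $F$, then any continuous real function has a minimizer over $K_x$ that depends measurably on $x$. We apply it with $K_x=H_x^0$. Consistency follows from Proposition 1 b). ∎

**Proof of Proposition 3:** Write $u=2t-1$.

a) Let $v$ be an increasing homeomorphism of $[-1,1]$ with $v(0)=0$, to be chosen below. Give probability $\frac14$ to each of

$$t,\qquad 1-t,\qquad f_1(t)=u^2-1,\qquad f_2(t)=v(u)^2-1 .$$

Suppose that all four lie in $\mathcal X^m(\mathcal S)$, where $\mathcal S\subset\mathcal W^m$ and $\dim\mathcal S\le3$. Write $f_j=y_j\circ g_j$.

Warping preserves end values and ranges. The first two curves show that $y\mapsto(y(0),y(1))$ maps $\mathcal S$ onto $\mathbb R^2$, so its kernel has dimension at most one. Both $y_1$ and $y_2$ lie in this kernel and have range $[-1,0]$. Hence $y_1=y_2$, and $f_2=f_1\circ g_1^{-1}\circ g_2$. Adding 1 and taking signed square roots gives

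$$v(u)=2\,g_1^{-1}[g_2(t)]-1 . \tag{5}$$

By Taylor's formula and the Cauchy–Schwarz inequality, every function in $\mathcal W^m$ has at each point $\tau$ an expansion

$$\text{polynomial}+o(|t-\tau|^{m-1/2}). \tag{6}$$

In particular $y_1(s)+1=O(|s-\sigma|^{3/2})$ at the minimum $\sigma=g_1(\frac12)$. If $Dg_1(\frac12)$ were zero, we would also have $g_1(t)-\sigma=O(|u|^{3/2})$. This would give $u^2=O(|u|^{9/4})$, which is false. So $Dg_1(\frac12)\ne0$.

Expansions of the form (6) can be composed, and can be inverted when the linear term is nonzero. By (5), $v$ therefore has such an expansion at 0. None of the following choices has one, and each gives a curve $f_2\in\mathcal W^m$ whose derivative has exactly one zero.

| Order | $v(u)$ | Properties of $f_2$ |
|---|---|---|
| $m\ge2$ | $\frac12\left(u+\operatorname{sign}(u)\lvert u\rvert^{m-1/2}\right)$ | $f_2\in C^m$ and $D^2f_2(\frac12)>0$ |
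| $m=2$ | $\operatorname{sign}(u)\lvert u\rvert^{3/2}$ | $f_2=\lvert u\rvert^3-1\in\mathcal W^3$ |
| $m\ge3$ | $u\lvert u\rvert$ | $f_2=u^4-1$ |

b) Take $x(t)=|u|/\log(e/|u|)$, with $x(\frac12)=0$. This curve is in $C^1$, and $Dx$ vanishes only at $\frac12$. Suppose that $x=y\circ g$ with $y\in C^2$ and $g\in\mathcal H^1$. Then $y$ has the minimum value 0 at the interior point $\sigma=g(\frac12)$, so $x\le C(g-\sigma)^2$. Hardy's inequality gives

$$\int_0^1\frac{x(t)}{(t-\frac12)^2}\,dt\le C\int_0^1\frac{[g(t)-g(\frac12)]^2}{(t-\frac12)^2}\,dt\le4C\int_0^1[Dg(t)]^2\,dt<\infty .$$

But the integral on the left diverges.

c) Consider the seminorms $\omega_\delta(z)=\max_{s\le\delta}|z(s)-z(0)|$. Their null spaces in $\mathcal S$ grow as $\delta$ decreases, and so coincide for all $\delta\le\delta_0$, for some $\delta_0>0$. Because $\mathcal S$ is finite-dimensional, there are numbers $\rho(\delta)>0$ such that $\omega_\delta\ge\rho(\delta)\,\omega_{\delta_0}$ on $\mathcal S$ for these $\delta$.

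Let $y\in\mathcal S$ be strictly monotone near 0. Choose an infinitely differentiable $g\in\mathcal H^0$ so flat at 0 that $x=y\circ g$ satisfies

$$\omega_{1/j}(x)\le\rho(j^{-3})/j\qquad\text{for all large }j.$$

For this one may take $Dg$ to be a sum of smooth bumps with sufficiently rapidly decreasing positive weights.

Any $h\in\mathcal H^m$ satisfies $h(s)=O(\sqrt s)$, so $h(j^{-3})\le1/j$ for large $j$. If $z=x\circ h$ belonged to $\mathcal S$, we would obtain

$$\omega_{\delta_0}(z)\le\frac{\omega_{j^{-3}}(z)}{\rho(j^{-3})}\le\frac{\omega_{1/j}(x)}{\rho(j^{-3})}\le\frac1j$$

for all large $j$. Then $z$ would be constant near 0, although it is strictly monotone there. Hence $H_x^m=\emptyset$. ∎
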